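\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remk}{Remark}
\newtheorem{examp}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Recognizing $Q$-Matrices and $Q_0$-Matrices Takes Time $2^{\Theta(n^2)}$ under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A method can solve the linear complementarity problem LCP$(q,A)$ for every strictly feasible $q$ only if $A$ is a $Q_0$-matrix. We study the cost of deciding this property. From a 3-CNF formula with $m^2$ variables and at most $m^2$ clauses we construct a nondegenerate integer matrix of order $O(m)$ with polynomially bounded entries. It is a $Q$-matrix if the formula is unsatisfiable, and otherwise it is not a $Q_0$-matrix. Under the Exponential Time Hypothesis, recognizing either class in order $n$ therefore requires time $2^{\Omega(n^2)}$, although there are only $2^n$ complementary cones. This matches the standard upper bound up to the constant in the exponent. Without any hypothesis, we prove that the largest possible number of connected components of the set of unsolvable vectors $q$ is $2^{(1+o(1))n^2}$.

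\medskip
\noindent{\bf Keywords:} Linear complementarity problem, $Q$-matrix, $Q_0$-matrix, nondegenerate matrix, strictly feasible point, Exponential Time Hypothesis.

\medskip
\noindent{\bf AMS subject classifications:} 90C33, 68Q17, 15B99, 52C35.
\end{abstract}

\section{Introduction}
Murty \cite{murty} studied when the $2^n$ complementary cones of a matrix $A$ of order $n$ cover $\R^n$. The matrices with this property form the class $Q$. Those whose cones cover all feasible vectors form the class $Q_0$. Much of the theory of the linear complementarity problem consists of finding subclasses of $Q$ and $Q_0$, together with methods that solve the corresponding problems.

Dutta, Das and Jana \cite{ddj} pursue this aim with a homotopy for the Karush--Kuhn--Tucker system of the associated quadratic program. Their path starts from a strictly feasible point. They propose it for $P_0$-matrices and for nondegenerate matrices, and they test it on several kinds of $Q$- and $Q_0$-matrices. Any such method can succeed for all strictly feasible $q$ only when $A\in Q_0$ (Lemma \ref{strict}). Neither of the two proposed classes is contained in $Q_0$ (Example \ref{small}), so a further hypothesis is needed. This leads to our question: how hard is it to tell whether a given nondegenerate matrix is one for which such a method can exist?

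The $Q$-property has been characterized within many special classes. A $P_0$-matrix is in $Q$ exactly when its homogeneous problem has only the zero solution \cite{ac}, and this can be checked with $2^n$ linear programs. For matrices of exact order, almost type matrices and banded matrices see \cite{mps}, \cite{nd} and \cite{pgs}. In general the property is delicate. Kelly and Watson \cite{kw} found a nondegenerate $Q$-matrix of order four that is a limit of matrices outside $Q$. Finite tests were developed by Naiman and Stone \cite{ns} and by De Loera and Morris \cite{dm}. Ghorbal and Kozaily \cite{gk} studied the maximal connected uncovered regions, which they call holes, and characterized the $Q$-matrices of order three.

Chung \cite{chung} proved that solvability of a single problem is NP-complete. Coxson \cite{coxson} and Tseng \cite{tseng} proved co-NP-completeness for the recognition of $P$, $P_0$ and several related classes. All these problems can be solved in time $2^{O(n)}$, up to a polynomial factor, by running through the index sets. One might hope for a test of the same kind for $Q$ and $Q_0$. We know of no earlier result that excludes one.

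We prove that under the Exponential Time Hypothesis (ETH) both classes need time $2^{\Omega(n^2)}$. This holds even for nondegenerate integer matrices with polynomially bounded entries for which every $q$ is strictly feasible. Enumerating the chambers of a hyperplane arrangement takes time $2^{n^2+O(n)}$, up to a polynomial factor, so the order of the exponent is exact. It follows, again under ETH, that no subclass of $Q_0$ with a single exponential test contains all nondegenerate $Q$-matrices. We also prove unconditionally that the maximum number of holes is $2^{(1+o(1))n^2}$.

The paper is organized as follows. Section 2 collects notation and known facts. Section 3 contains the construction, the count of holes, the lower bound and the matching algorithm. Section 4 gives three examples, and Section 5 concludes.

\section{Preliminaries}
We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, componentwise for vectors. The vector of ones is $e$, and $y\circ u$ is the componentwise product. The binary length of a rational matrix $A$ is $\langle A\rangle$.

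For $A\in\R^{n\times n}$ and $q\in\R^n$, the problem LCP$(q,A)$ asks for $w,x\in\R^n$ with
\begin{equation}
w-Ax=q,\qquad w\ge0,\quad x\ge0,\qquad x^Tw=0 .
\end{equation}
The vector $q$ is \emph{feasible} if $Ax+q\ge0$ for some $x\ge0$. It is \emph{strictly feasible} if $Ax+q>0$ for some $x>0$. Let $K(A)$ be the set of $q$ for which a solution exists. It is the image of the map $z\mapsto z^+-Az^-$. The images of the $2^n$ closed orthants are the \emph{complementary cones}. Thus $K(A)$ is closed and $U(A)=\R^n\setminus K(A)$ is open. We call the connected components of $U(A)$ the \emph{holes} of $A$.

A matrix $A$ is called

\noindent -- a \emph{$Q$-matrix} if $U(A)$ is empty;

\noindent -- a \emph{$Q_0$-matrix} if $U(A)$ contains no feasible vector;

\noindent -- a \emph{$P_0$-matrix} if it has no negative principal minor;

\noindent -- \emph{nondegenerate} if it has no zero principal minor.

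ETH asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas in $M$ variables cannot be decided in time $O(2^{\delta M})$. We use two published results.

\begin{lemma}[\cite{ipz}]\label{eth}
If ETH holds, there is $\delta>0$ such that satisfiability of 3-CNF formulas with at most $M$ variables and at most $M$ clauses cannot be decided in time $O(2^{\delta M})$.
\end{lemma}

\begin{lemma}[\cite{zuev}]\label{zuev}
The number of threshold functions on $\{0,1\}^r$, that is, nowhere zero functions of the form $\sigma\mapsto\operatorname{sign}(u_0+u^T\sigma)$, is $2^{(1+o(1))r^2}$.
\end{lemma}

The next two facts are standard.

\begin{lemma}\label{strict}
$A\in Q_0$ if and only if LCP$(q,A)$ is solvable for every strictly feasible $q$.
\end{lemma}
\begin{proof}
Necessity is clear. If $q$ is feasible, then $q+te$ is strictly feasible for all $t>0$. Sufficiency follows because $K(A)$ is closed.
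\end{proof}

\begin{lemma}\label{arr}
For each full-dimensional complementary cone take its $n$ facet hyperplanes. For each other complementary cone take one hyperplane containing it. These hyperplanes cut $\R^n$ into at most $2^{n^2+O(n)}$ open chambers. Every chamber lies in $K(A)$ or in $U(A)$, and every hole contains a chamber.
\end{lemma}
\begin{proof}
There are at most $H=n2^n$ hyperplanes, hence at most $\sum_{i\le n}\binom Hi\le(3H/n)^n$ chambers. A chamber is connected and meets the boundary of no cone, so each cone contains it or misses it. A hole is open, so it meets a chamber, and it then contains that chamber.
\end{proof}

\section{Main results}
The usual hardness proofs for a single problem choose $q$ together with $A$, and the entries of $q$ supply the constants in the equations. A reduction to the $Q$-property has no control over $q$. Its equations must keep their meaning when every one of them is shifted by an arbitrary constant. We first construct such equations for the following problem.

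\begin{defn}
A \emph{separation instance} consists of an integer $\ell\times p$ matrix $E$, a vector $d\in\mathbb Z^\ell$ and vectors $a_0,\dots,a_k\in\mathbb Z^p$, where $k\ge0$. Put
\[
Y=\{y\in\{0,1\}^p:Ey\le d\},\quad Y_+=\{y\in Y:y_1=1\},\quad Y_-=Y\setminus Y_+ .
\]
We require:
\begin{itemize}
\item[(S1)] $Y_+$ and $Y_-$ are nonempty;
\item[(S2)] no two points of $Y$ differ in exactly one coordinate;
\item[(S3)] $a_j^Ty=0$ for all $y\in Y$ and $0\le j\le k$.
\end{itemize}
For $u\in\R^p$ and $c\in\R^k$ define
\[
G_{u,c}(y)=a_0^T(y\circ u)+\sum_{j=1}^k\bigl|a_j^T(y\circ u)+c_j\bigr| .
\]
The set of \emph{separating pairs} is
\[
\Sigma=\Bigl\{(u,c):\min_{Y_+}G_{u,c}>\max_{Y_-}G_{u,c}\Bigr\}.
\]
\end{defn}
By (S3), adding a multiple of $e$ to $u$ does not change $G_{u,c}$ on $Y$.

Fix an instance. Adjoin two bits $y_{p+1},y_{p+2}$ and the equation
\[
y_1+y_{p+1}+y_{p+2}=1 .
\]
Write the enlarged system as $\hat Ey\le\hat d$, with $\ell+2$ rows, and call its binary solutions \emph{admissible}. A point of $Y_+$ has one admissible extension, and a point of $Y_-$ has two. By (S2) and the new equation, changing one bit of an admissible vector makes it inadmissible. Put $\kappa=\kappa(y)=2y_1-1$.

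We now define a piecewise linear map $\Phi:\R^N\to\R^N$, where $N=p+k+\ell+9$. Its variables are
\[
z_0,\quad z_1,\dots,z_{p+2},\quad z_*,\quad g_1,\dots,g_k,\quad h_1,h_2,\quad v,\quad f_1,\dots,f_{\ell+2}.
\]
We use the abbreviations
\begin{align*}
\lambda&=z_{p+1}^+-z_{p+2}^+,\\
T&=|h_1|+|h_2|-2z_{p+1}^+-2z_{p+2}^+-|z_0|,\\
V&=T+\sum_{i=1}^pa_{0i}z_i^++\sum_{j=1}^k|g_j| .
\end{align*}
The components of $\Phi$ are the left sides of the following $N$ equations:
\begin{align}
|z_i|-|z_0|&=\beta_i &&(i=1,\dots,p+2,*),\label{e1}\\
g_j-\textstyle\sum_{i=1}^pa_{ji}z_i^+&=c_j &&(j=1,\dots,k),\label{e2}\\
h_1-z_0-\lambda=b_1,\qquad h_2-z_0+\lambda&=b_2,\label{e3}\\
v-z_*-V&=b_0,\label{e4}\\
f_l-2\textstyle\sum_{i=1}^{p+2}\hat E_{li}z_i^++(2\hat d_l+1)|z_*|&=b'_l &&(l=1,\dots,\ell+2),\label{e5}\\
F:=|z_0|+2(|v|-|z_*|)+4\textstyle\sum_lf_l^+&=\gamma .\label{e6}
\end{align}
A right side $(\beta,c,b,b',\gamma)$ is \emph{missed} if it is not in $\Phi(\R^N)$. First we pass from $\Phi$ to a matrix.

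\begin{theorem}\label{matrix}
From a separation instance one can compute, in polynomial time, a nondegenerate integer matrix $A$ of order $N+1$ such that every $q$ is strictly feasible and $U(A)$ is homeomorphic to $\R\times(\R^N\setminus\Phi(\R^N))$. The entries of $A$ are bounded by a fixed polynomial in $N$ and the largest absolute entry of $E,d,a_0,\dots,a_k$.
\end{theorem}
\begin{proof}
Let $Z$ be the vector of all $N$ variables. Each component of $\Phi$ is an integer linear form in $Z^+$ and $Z^-$. Hence $\Phi(Z)=J_+Z^+-J_-Z^-$ for integer matrices $J_+$ and $J_-$.

Let $J$ be the matrix of $\Phi$ on any one orthant, and consider the linear system with matrix $J$. Equations \eqref{e1}--\eqref{e5}, in this order, express every variable as an integer combination of $z_0$ and the right sides. After substitution in \eqref{e6}, the coefficient $\rho$ of $z_0$ is $\pm1$ plus an even integer. Thus $\rho\ne0$, and $J$ is nonsingular. The substitution has a bounded number of rounds, so $|\rho|J^{-1}$ is an integer matrix with polynomially bounded entries.

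Take $\rho$ for the positive orthant. Put $A'=J_+^{-1}J_-$ and $A''=|\rho|A'$. Then $J_+^{-1}\Phi(Z)=Z^+-A'Z^-$, so
\[
K(A'')=K(A')=J_+^{-1}\Phi(\R^N).
\]
If $J$ belongs to the orthant whose negative coordinates form the set $\alpha$, then $\det A'_{\alpha\alpha}=\det J/\det J_+\neq0$. So $A''$ is nondegenerate, and so is
\[
A=\begin{bmatrix}1&0\\ e&A''\end{bmatrix}.
\]
For any right side, $x=(t,e)$ is strictly feasible when $t$ is large. In LCP$((q_0,q),A)$ the first variable must equal $q_0^-$, and the remaining problem is LCP$(q+q_0^-e,A'')$. The required homeomorphism is $(q_0,q)\mapsto(q_0,J_+(q+q_0^-e))$.
\end{proof}

The next theorem is the central step. It places no restriction on the right side.

\begin{theorem}\label{sound}
If $(\beta,c,b,b',\gamma)$ is missed, then $((\beta_1,\dots,\beta_p),c)\in\Sigma$.
\end{theorem}
\begin{proof}
Put $u=(\beta_1,\dots,\beta_p)$, $G=G_{u,c}$ and $s_0=\max(0,-\min_i\beta_i)$. For $\varepsilon,\eta\in\{\pm1\}$, $y\in\{0,1\}^{p+2}$ and $s\ge s_0$, set
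\begin{equation}\label{branch}
z_0=\varepsilon s,\qquad z_i=(2y_i-1)(s+\beta_i),\qquad z_*=\eta(s+\beta_*),
\end{equation}
and determine the other variables from \eqref{e2}--\eqref{e5}. As $s$ varies this gives a continuous curve of solutions of \eqref{e1}--\eqref{e5}, which we call the \emph{branch} $(\varepsilon,y,\eta)$. On it $z_i^+=y_i(s+\beta_i)$.

Suppose $y$ is admissible. By (S3),
\begin{equation}\label{VT}
V=T+G(y)
\end{equation}
along the whole branch. As $s\to\infty$ we have $T/s\to\kappa$ and $v/s\to\eta+\kappa$. Also $f_l/s\to2(\hat Ey-\hat d)_l-1\le-1$ for every $l$. Therefore
\[
F/s\to1+2\eta\kappa\in\{-1,3\}.
\]
If $y$ is inadmissible, some $f_l/s$ tends to a limit of at least $1$, and so $\lim F/s\ge1-2+4>0$.

Since the right side is missed, $F-\gamma$ vanishes on no branch. Its sign is thus constant on each branch, and
\begin{equation}\label{sign}
F<\gamma\ \text{ if $y$ is admissible and }\eta=-\kappa,\qquad F>\gamma\ \text{ otherwise.}
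\end{equation}

\noindent\textbf{Step 1: every $\beta_i$ is positive.}
Otherwise $s_0=-\beta_i$ for some $i\in\{1,\dots,p+2,*\}$. Take a branch with $y$ admissible and $\eta=-\kappa$, and form a second branch by reversing the sign chosen for $z_i$. By \eqref{sign}, $F<\gamma$ on the first and $F>\gamma$ on the second. But $z_i=0$ at $s=s_0$, so the two branches start at the same point. This is a contradiction. In particular $s_0=0$.

\medskip
\noindent\textbf{Step 2: $\kappa(V+b_0)>0$ on every branch with $y$ admissible.}
The quantities $V$, $f_l$ and $|z_*|$ do not depend on $\eta$. Suppose $V+b_0=0$ at some $s$. Then $v=z_*$ by \eqref{e4}, so at this $s$ the value of $F$ is the same for $\eta=1$ and $\eta=-1$. This contradicts \eqref{sign}. Hence $V+b_0$ has constant sign, and the sign is $\kappa$ because $V/s\to\kappa$.

\medskip
\noindent\textbf{Step 3: comparison at a common value of $s$.}
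Let $y\in Y_+$ and $y'\in Y_-$. Take $s=\max(|b_1|,|b_2|)$. Since $|b_1+b_2|+|b_1-b_2|=2s$, we may define
\[
T_0=s-|b_1+b_2|=|b_1-b_2|-s .
\]
On the extension of $y$ we have $z_{p+1}^+=z_{p+2}^+=0$. Hence
\[
T=|\varepsilon s+b_1|+|\varepsilon s+b_2|-s=s+\varepsilon(b_1+b_2),
\]
and a suitable $\varepsilon$ gives $T=T_0$.

The two extensions of $y'$ give $\lambda$ opposite signs, and both have $z_{p+1}^++z_{p+2}^+=|\lambda|$. Choose one with $\lambda(b_1-b_2)\ge0$. Then
\[
|h_1|+|h_2|\ge|h_1-h_2|=2|\lambda|+|b_1-b_2|,
\]
so $T\ge T_0$. Step 2 and \eqref{VT} now give
\[
T_0+G(y)+b_0>0>T_0+G(y')+b_0 .
\]
Thus $G(y)>G(y')$, as required.
\end{proof}

Now we prove the converse.

\begin{theorem}\label{complete}
Let $(u,c)\in\Sigma$. For every sufficiently large $\tau$ there is a missed right side with this $c$ and with $(\beta_1,\dots,\beta_p)=u+\tau e$.
\end{theorem}
\begin{proof}
Put $G=G_{u,c}$ and choose $\theta$ with $\max_{Y_-}G<\theta<\min_{Y_+}G$. Complete the right side by
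\[
\beta_{p+1}=\beta_{p+2}=\beta_*=\tau,\qquad b_0=-\theta,\qquad b_1=b_2=\gamma=0,\qquad b'=0 .
\]
Let $\tau$ exceed all the numbers $|u_i|$, $8\sum_{i\le p}|\hat E_{li}u_i|$ and $|G(y)-\theta|$ for $y\in Y$. Every solution of \eqref{e1}--\eqref{e5} has the form \eqref{branch} with $s\ge0$, and there
\[
\bigl|f_l-(s+\tau)\bigl(2(\hat Ey-\hat d)_l-1\bigr)\bigr|\le\tau/4 .
\]

\noindent\textbf{Case 1: $y$ is inadmissible.}
Some $f_l$ is at least $\frac34(s+\tau)$. Hence $F\ge-2(s+\tau)+3(s+\tau)>0$.

\medskip
\noindent\textbf{Case 2: $y$ is admissible.}
All $f_l$ are negative. We have $|h_1|+|h_2|=2\max(s,|\lambda|)$, where $\lambda=0$ if $\kappa=1$ and $|\lambda|=s+\tau$ if $\kappa=-1$. So $T=\kappa s$. Put $\Delta=\kappa(G(y)-\theta)$, which lies in $(0,\tau)$. By (S3), $V=\kappa s+G(y)$, and so
\[
v=\eta(s+\tau)+\kappa(s+\Delta).
\]
Therefore $F=s+2\eta\kappa(s+\Delta)\ne0$.

\medskip
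In both cases \eqref{e6} fails.
\end{proof}

The three theorems combine as follows.

\begin{corol}\label{transfer}
For the matrix $A$ of Theorem \ref{matrix} there is a continuous map $\psi:U(A)\to\Sigma$. For each $(u,c)\in\Sigma$, its image contains $(u+\tau e,c)$ for all large $\tau$. In particular,
\[
A\in Q\iff A\in Q_0\iff\Sigma=\emptyset .
\]
\end{corol}

\begin{remk}\label{degree}
The map $\Phi$ has degree zero, whether or not it is onto. To see this, take a generic right side with $\beta>0$. The solutions of \eqref{e1}--\eqref{e5} form disjoint curves, each parametrized by $z_0\in\R$. Along one curve the Jacobian determinant of $\Phi$ is a fixed sign times $dF/dz_0$, and $F$ tends to the same infinity at both ends. So each curve contributes zero to the degree. The $Q$-matrices constructed here therefore cannot be detected by the usual criterion of nonzero degree.
\end{remk}

Our first application needs no complexity hypothesis.

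\begin{theorem}\label{holes}
The maximum number of holes of a real matrix of order $n$ is $2^{(1+o(1))n^2}$. The same holds for nondegenerate integer matrices for which every $q$ is strictly feasible.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{arr}. For the lower bound let $t=\lceil\log_2(r+2)\rceil$. Let $Y$ consist of the vectors $y=(y_1,\sigma,\delta)\in\{0,1\}^{1+r+t}$ with
\[
y_1+e^T\sigma-\sum_{l=0}^{t-1}2^l\delta_l=0,\qquad e^T\sigma\le ry_1 .
\]
Take $k=1$ and $a_0=0$, and let $a_1$ be the coefficient vector of the equation. Then $Y_-=\{0\}$, and $Y_+$ has exactly one point for each $\sigma$. Conditions (S1) and (S3) are clear, and (S2) holds because $a_1$ has no zero entry. Here $\ell=3$, so $A$ has order $r+t+15$.

If $(u,c)\in\Sigma$, then $|a_1^T(y\circ u)+c|>|c|$ for all $y\in Y_+$. Hence none of the numbers $a_1^T(y\circ u)$, $y\in Y_+$, is zero. Their sign vector is locally constant on $\Sigma$, and its composition with $\psi$ is constant on each hole.

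A threshold function $\operatorname{sign}(u_0+\bar u^T\sigma)$ is the sign vector of the separating pair $((u_0,\bar u,0),0)$. By (S3) this sign vector is unchanged when $\tau e$ is added to $u$. By Corollary \ref{transfer} and Lemma \ref{zuev}, $A$ has at least $2^{(1+o(1))r^2}$ holes.

Given $n$, take the largest $r$ with $r+t+15\le n$, so that $r=n-O(\log n)$. A direct sum with an identity matrix raises the order to $n$ and preserves the number of holes and the other stated properties.
\end{proof}

Next we make the holes represent the satisfying assignments of a formula. We store $m^2$ bits in the binary digits of $m$ real numbers. This device is familiar from lower bounds on the VC dimension of neural networks \cite{ks}. Here the numbers are arbitrary, so tests must force them to carry consistent digits.

Let $\varphi$ be a 3-CNF formula with variables $\zeta_{i\nu}$, $1\le i,\nu\le m$, and at most $m^2$ clauses. By repeating literals we give each clause exactly three. Add the $m^2$ clauses
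\begin{equation}\label{taut}
\zeta_{i\nu}\vee\neg\zeta_{i\nu}\vee\neg\zeta_{i\nu},
\end{equation}
and repeat clauses until there are exactly $2m^2$. The satisfying assignments do not change.

Put $L=m+9$ and denote the unit vectors of $\mathbb Z^{m+L}$ by $X_1,\dots,X_m$, $B_0,\dots,B_{L-1}$. For an integer $0\le D<2^L$ with binary digits $D_0,\dots,D_{L-1}$, put
\[
\xi(i,D)=X_i-\sum_lD_lB_l .
\]
Also put $\Pi_l=\sum_{l'<l}B_{l'}$. We say that the pair $(i,D)$ \emph{proposes} the value $D_{8+\nu}$ for the variable $\zeta_{i\nu}$.

We use a ground set of $O(m)$ \emph{items}. There are six \emph{banks}. Bank $j$ consists of the items $(j,+,\iota)$ and $(j,-,\iota)$ for $1\le\iota\le m+L$. Outside the banks there are $201$ further items $o_0,o_1,\dots,o_{200}$. For $\xi\in\{-1,0,1\}^{m+L}$ let
\[
[\xi]_j=\{(j,\operatorname{sign}\xi_\iota,\iota):\xi_\iota\ne0\}.
\]
The \emph{test sets} are:
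\begin{itemize}
\item[(T1)] $[\xi]_j\cup[-\xi]_j$, for any $\xi$ and $1\le j\le6$;
\item[(T2)] $[\xi]_1\cup[-\xi]_j$, for any $\xi$ and $2\le j\le6$;
\item[(T3)] $[\xi]_1$, where $\xi$ is one of $\xi(i,0)$, $-\xi(i,2^L-1)$ and $\Pi_l-B_l$, for $1\le i\le m$ and $0\le l<L$.
\end{itemize}
A \emph{clause set} is a set
\[
\{o_0\}\cup\bigcup_{a=1}^3\Bigl([\xi(i_a,D^a)]_{2a-1}\cup[-\xi(i_a,D^a)]_{2a}\Bigr)
\]
for which there is a clause with the following property: for $a=1,2,3$, its $a$-th literal involves a variable $\zeta_{i_a\nu_a}$ and is false under the value proposed by $(i_a,D^a)$.

Let $\cA_+$ consist of the clause sets and of all sets $S\cup\{o_a\}$, where $S$ is a test set and $1\le a\le200$. Let $\cA_-$ consist of the sets (T1) and the set $\{o_0,o_1,\dots,o_{200}\}$.

Give the items real weights, and write $\mu(S)$ for the total weight of $S$. Let $S_j$ be the part of $S$ in bank $j$, and let $S_0$ be the part outside the banks. For $c\in\R^6$ put
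\[
H_j(t)=2t+|t+c_j|-|c_j|,\qquad \hat G(S)=\mu(S_0)+\sum_{j=1}^6H_j(\mu(S_j)).
\]
For every $c$ we have
\begin{equation}\label{slope}
H_j(0)=0,\qquad 1\le H_j(t)/t\le3\quad(t\ne0).
\end{equation}
Let $\hat\Sigma$ be the set of pairs $(\mu,c)$ with $\min_{\cA_+}\hat G>\max_{\cA_-}\hat G$.

\begin{lemma}\label{decode}
There is a locally constant map from $\hat\Sigma$ onto the set of satisfying assignments of $\varphi$.
\end{lemma}
\begin{proof}
Let $(\mu,c)\in\hat\Sigma$. Put $\omega=\min_{1\le a\le200}\mu(o_a)$ and $t_j(\xi)=\mu([\xi]_j)$. The empty set is of type (T1). So $\emptyset\in\cA_-$, and $\{o_a\}\in\cA_+$ for $a\ge1$. It follows that
\[
\omega>0,\qquad \hat G>0\ \text{ on }\cA_+,\qquad \hat G<\omega\ \text{ on }\cA_- .
\]
In particular $\hat G>-\omega$ on every test set. Using \eqref{slope}, we obtain
\begin{align}
|t_j(\xi)+t_j(-\xi)|&<\omega &&\text{for all $\xi$ and $j$},\label{t1}\\
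H_1(t_1(\xi))+H_j(t_j(-\xi))&>-\omega &&\text{for all $\xi$ and $j\ge2$},\label{t2}\\
t_1(\xi)&>-\omega &&\text{for $\xi$ as in (T3)},\label{t3}\\
\mu(o_0)&<-199\,\omega .\label{t4}
\end{align}
Call a pair $(i,D)$ \emph{close} if $|t_1(\xi(i,D))|<2\omega$.

\medskip
\noindent\textbf{Step 1: every $i$ occurs in a close pair.}
Write $t(D)=t_1(\xi(i,D))$. By \eqref{t3} and \eqref{t1}, $t(0)>-\omega$ and $t(2^L-1)<2\omega$. If $D<2^L-1$ and $l$ is the position of its lowest zero digit, the same inequalities give
\[
t(D+1)-t(D)=t_1(\Pi_l-B_l)-\bigl(t_1(\Pi_l)+t_1(-\Pi_l)\bigr)>-2\omega .
\]
The least $D$ with $t(D)<2\omega$ therefore has $t(D)>-\omega$, and $(i,D)$ is close.

\medskip
\noindent\textbf{Step 2: no clause set is formed from three close pairs.}
Let $(i,D)$ be close and put $\xi=\xi(i,D)$. By \eqref{t1}, $t_1(\pm\xi)<3\omega$, so $H_1(t_1(\pm\xi))<9\omega$. For $j\ge2$, \eqref{t2} and \eqref{slope} give $t_j(\mp\xi)>-10\omega$. Then \eqref{t1} gives $t_j(\pm\xi)<11\omega$. Hence $H_j(t_j(\pm\xi))<33\omega$ in all six banks. By \eqref{t4}, a clause set formed from close pairs would have
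\[
\hat G<-199\omega+198\omega<0 .
\]
This is impossible for a member of $\cA_+$.

\medskip
\noindent\textbf{Step 3: definition of the map.}
By Step 2, applied to the clauses \eqref{taut}, close pairs with the same $i$ propose the same values. By Step 1 the close pairs thus determine an assignment of all the variables. By Step 2 it satisfies every clause. A close pair remains close under small changes of $(\mu,c)$, so the assignment is locally constant on $\hat\Sigma$.

\medskip
\noindent\textbf{Step 4: the map is onto.}
Given a satisfying assignment, put
\[
W_i=256+\sum_{\nu=1}^m\zeta_{i\nu}2^{8+\nu}.
\]
Give $X_i$ the value $W_i$ and $B_l$ the value $2^l$. Let the weight of $(j,\pm,\iota)$ be $\pm$ the value of the $\iota$-th unit vector. Set $\mu(o_0)=-400$, $\mu(o_a)=2$ for $a\ge1$, and $c=0$. Then
\[
t_j(\xi(i,D))=W_i-D,\qquad H_j(t)=2t+|t| .
\]
So $\hat G=0$ on $\cA_-$. On the sets (T2), $\hat G=2|t_1(\xi)|\ge0$. On the sets (T3), $\hat G\ge-1$, because $0\le W_i<2^L$ and $t_1(\Pi_l-B_l)=-1$. Adding an item $o_a$ with $a\ge1$ makes the value of any test set positive.

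Finally, consider a clause set. Some literal of its clause is true, so for some $a$ the numbers $D^a$ and $W_{i_a}$ differ in a digit of position at least $9$. Since $W_{i_a}\equiv256\pmod{512}$, we have $|W_{i_a}-D^a|\ge256$. Therefore
\[
\hat G=-400+2\sum_{a=1}^3|W_{i_a}-D^a|>0 .
\]
Thus $(\mu,0)\in\hat\Sigma$. The pairs $(i,W_i)$ are close and propose the given assignment.
\end{proof}

The families $\cA_\pm$ are exponentially large and involve $2m^2$ clauses. We show that $O(m)$ bits and $O(m)$ inequalities describe them.

\begin{lemma}\label{short}
One can compute in polynomial time a separation instance with $k=6$, with $p,\ell=O(m)$ and with entries $O(m^2)$, which has the following property. There is a linear map $u\mapsto\mu$ from $\R^p$ onto the space of weights that sends $e$ to $0$, and $(u,c)\in\Sigma$ if and only if $(\mu,c)\in\hat\Sigma$.
\end{lemma}
\begin{proof}
Identify a set of items with its indicator vector $\sigma$. We describe families as projections of the binary solutions of linear systems, counting an equation as two inequalities.

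An explicit list of $O(m)$ vectors $\sigma^b$ is described by $\sigma=\sum_b\pi_b\sigma^b$ and $\sum_b\pi_b=1$. This covers (T3) and the set $\{o_0,\dots,o_{200}\}$. For fixed $j$, (T1) is described by equating pairs of coordinates and setting the others to zero. The same holds for (T2), with the added inequalities $\sigma_{(1,+,\iota)}+\sigma_{(1,-,\iota)}\le1$. To adjoin one item $o_a$ to a test set, replace the conditions on these $200$ coordinates by $\sum_{a\ge1}\sigma_{o_a}=1$.

For the clause sets, arrange the clauses in a table with $m$ rows and $2m$ columns. A clause is specified by nine integers $i_a,\nu_a,\epsilon_a$ in $[0,m]$, where $\epsilon_a$ is the value that falsifies its $a$-th literal. Introduce binary vectors $\pi$ and $\chi$, each with sum one, to select a row and a column. For $a=1,2,3$ introduce vectors $I^a,M^a\in\{0,1\}^m$, each with sum one, a bit $\epsilon^a$, and digits $D^a\in\{0,1\}^L$.

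Let $\Lambda$ be any one of the nine linear forms $\sum_iiI^a_i$, $\sum_\nu\nu M^a_\nu$, $\epsilon^a$. Let $\Theta_{\alpha\alpha'}$ be the corresponding integer of the clause in row $\alpha$ and column $\alpha'$. Impose
\[
\Bigl|\Lambda-\sum_{\alpha'}\Theta_{\alpha\alpha'}\chi_{\alpha'}\Bigr|\le m(1-\pi_\alpha)\qquad(1\le\alpha\le m).
\]
These $18m$ inequalities are vacuous outside the selected row. They say exactly that the nine forms agree with the selected clause. Impose also
\[
|D^a_{8+\nu}-\epsilon^a|\le1-M^a_\nu\qquad(1\le\nu\le m,\ 1\le a\le3).
\]
Each coordinate of $\sigma$ is now set equal to a constant or to the appropriate coordinate of $I^a$ or $D^a$. This describes the clause sets.

We have a bounded number of systems, each with $O(m)$ unknowns and inequalities. Add the equation $y_1=1$ to those for $\cA_+$ and $y_1=0$ to those for $\cA_-$. To form their union, introduce one selector bit for each system and require the selectors to sum to one. Add $\Gamma(1-\text{selector})$ to the right side of each inequality of that system. A value $\Gamma=O(m^2)$ makes the unselected systems vacuous. The projection of the resulting system on $(y_1,\sigma)$ is $(\{1\}\times\cA_+)\cup(\{0\}\times\cA_-)$, so (S1) holds.

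Finally, duplicate every unknown and require it to equal its duplicate. This gives (S2). On the coordinates $\sigma$, let $a_j$ be the indicator of bank $j$ for $1\le j\le6$, and let $a_0$ be $2$ on the banks and $1$ on the other items. On the duplicates of these coordinates use the negatives of these entries, and elsewhere use zero. This gives (S3).

Define the weight of an item as its coordinate of $u$ minus the coordinate of its duplicate. This linear map is onto and sends $e$ to $0$. If $y\in Y$ represents the set $S$, then $G_{u,c}(y)=\hat G(S)+\sum_j|c_j|$. The claim follows.
\end{proof}

\begin{theorem}\label{main}
There are an absolute constant $C$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi$ with $m^2$ variables and at most $m^2$ clauses, it returns a nondegenerate integer matrix $A$ of order $n\le Cm$ such that:
\begin{enumerate}
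\item the entries of $A$ have absolute value at most $n^C$;
\item every $q\in\R^n$ is strictly feasible;
\item there is a locally constant map from $U(A)$ onto the set of satisfying assignments of $\varphi$.
\end{enumerate}
In particular, $A\in Q$ if $\varphi$ is unsatisfiable, and $A\notin Q_0$ otherwise.
\end{theorem}
\begin{proof}
Apply Theorem \ref{matrix} to the instance of Lemma \ref{short}. The order is $p+\ell+16=\Theta(m)$, and the first two properties follow. For the third, compose $\psi$ with the maps of Lemmas \ref{short} and \ref{decode}. The composition is locally constant. It is onto by Corollary \ref{transfer}, because $u$ and $u+\tau e$ give the same weights.
\end{proof}

\begin{theorem}\label{lower}
Assume ETH. There is $c_0>0$ such that neither membership in $Q$ nor membership in $Q_0$ can be decided in time $O(2^{c_0n^2})$. This holds even for nondegenerate integer matrices of order $n$, with entries at most $n^C$ in absolute value, for which every $q$ is strictly feasible.
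\end{theorem}
\begin{proof}
Take a formula with at most $M$ variables and at most $M$ clauses. Put $m=\lceil\sqrt M\,\rceil$ and add unused variables. Theorem \ref{main} gives a matrix with $n^2\le4C^2M$, and either membership test decides satisfiability. For $c_0<\delta/(4C^2)$ this contradicts Lemma \ref{eth}.
\end{proof}

\begin{corol}\label{classes}
Assume ETH. Let $\mathcal C\subseteq Q_0$ be a class whose rational members can be recognized in time $2^{o(n^2)}\langle A\rangle^{O(1)}$. Then there are nondegenerate $Q$-matrices of arbitrarily large order outside $\mathcal C$.
\end{corol}
\begin{proof}
Otherwise the test for $\mathcal C$ would decide the $Q$-property for all sufficiently large matrices of the kind in Theorem \ref{lower}.
\end{proof}

\begin{remk}
Corollary \ref{classes} covers every sufficient condition that applies a single exponential test to each principal submatrix of each principal pivotal transform. It also covers any finite union of such conditions.
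\end{remk}

\subsection{Algorithm}
The matching upper bound comes from standard chamber enumeration, for which we claim no novelty.

\medskip
\noindent\textbf{Step 0:} Compute the hyperplanes of Lemma \ref{arr}. Begin with the single chamber $\R^n$.

\noindent\textbf{Step 1:} Insert the hyperplanes one at a time. For each current chamber, use linear programming to decide which open sides of the new hyperplane meet it. Keep the nonempty parts, each with a point in it.

\noindent\textbf{Step 2:} Discard each final chamber whose point lies in a full-dimensional complementary cone.

\noindent\textbf{Step 3:} Report $A\in Q$ exactly when no chamber remains. Report $A\in Q_0$ exactly when no remaining chamber contains a feasible vector.

\begin{theorem}\label{upper}
For rational $A$, the algorithm decides membership in $Q$ and in $Q_0$ in time $2^{n^2+O(n)}\langle A\rangle^{O(1)}$.
\end{theorem}
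\begin{proof}
By Lemma \ref{arr}, the remaining chambers are exactly those in $U(A)$, and there is one whenever $U(A)\ne\emptyset$. If $A\notin Q_0$, then by Lemma \ref{strict} the strictly feasible vectors in $U(A)$ form a nonempty open set. This set meets a remaining chamber. Hence both answers are correct. There are $2^{n^2+O(n)}$ linear programs, each of size $2^{O(n)}\langle A\rangle^{O(1)}$, and each is solved in time polynomial in its size.
\end{proof}

\section{Numerical Examples}
The following examples illustrate the role of $Q_0$ and the construction of Section 3.

\begin{examp}\label{small}
Let
\[
A=\begin{bmatrix}-t&1\\0&1\end{bmatrix},\qquad q=\begin{bmatrix}-1\\0\end{bmatrix}.
\]
For $t=0$ this is a $P_0$-matrix, and for $t=1$ it is nondegenerate. In both cases $x=(1,3)^T$ is strictly feasible. Every feasible point has $w_2=x_2\ge1$, so there is no solution. The statements in \cite{ddj} that the limit of the homotopy solves the problem for these two classes therefore need an additional hypothesis.
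\end{examp}

\begin{examp}
Let $p=2$, $k=0$ and $Y=\{y:y_1=y_2\}$, so that $\ell=2$. With $a_0=(0,0)^T$ the function $G$ vanishes and $\Sigma$ is empty. We obtain a nondegenerate $Q$-matrix of order $14$, although $\Phi$ has degree zero by Remark \ref{degree}. With $a_0=(1,-1)^T$ we have $\Sigma=\{u:u_1>u_2\}$. The resulting matrix is not in $Q_0$, although every $q$ is strictly feasible.
\end{examp}

\begin{examp}
Take $r=8$ in the proof of Theorem \ref{holes}. The matrix has order $27$, so it has $134{,}217{,}728$ complementary cones. There are more than $1.7\times10^{13}$ threshold functions of eight variables \cite{mtb}. The matrix therefore has more than $10^5$ times as many holes as complementary cones.
\end{examp}

\section{Conclusion}
A single linear complementarity problem can be solved by examining $2^n$ cones. Under ETH, deciding whether a matrix admits a solution for all $q$, or for all strictly feasible $q$, takes time $2^{\Theta(n^2)}$ up to a polynomial factor, even for nondegenerate matrices. Unconditionally, the maximum number of holes is $2^{(1+o(1))n^2}$. We have determined the leading constant in the exponent for the number of holes, but not for the running time. It remains open whether $Q$-matrices can be recognized in time $2^{cn^2}\langle A\rangle^{O(1)}$ for some $c<1$.

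\begin{thebibliography}{99}
\bibitem{ac} M. Aganagi\'c and R. W. Cottle. A note on $Q$-matrices. \emph{Math. Programming} 16 (1979), 374--377.
\bibitem{chung} S. J. Chung. NP-completeness of the linear complementarity problem. \emph{J. Optim. Theory Appl.} 60 (1989), 393--399.
\bibitem{coxson} G. E. Coxson. The $P$-matrix problem is co-NP-complete. \emph{Math. Programming} 64 (1994), 173--178.
\bibitem{dm} J. A. De Loera and W. D. Morris, Jr. $Q$-matrix recognition via secondary and universal polytopes. \emph{Math. Programming} 85 (1999), 259--276.
\bibitem{ddj} A. Dutta, A. K. Das and R. Jana. Bounded homotopy path approach to find the solution of linear complementarity problems. arXiv:2108.06497, 2021.
\bibitem{gk} K. Ghorbal and C. Kozaily. On covering Euclidean space with $Q$-arrangements of cones. Preprint, 2022.
\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63 (2001), 512--530.
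\bibitem{kw} L. M. Kelly and L. T. Watson. $Q$-matrices and spherical geometry. \emph{Linear Algebra Appl.} 25 (1979), 175--189.
\bibitem{ks} P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. \emph{J. Comput. System Sci.} 54 (1997), 190--198.
\bibitem{mps} S. R. Mohan, T. Parthasarathy and R. Sridhar. The linear complementarity problem with exact order matrices. \emph{Math. Oper. Res.} 19 (1994), 618--644.
\bibitem{mtb} S. Muroga, T. Tsuboi and C. R. Baugh. Enumeration of threshold functions of eight variables. \emph{IEEE Trans. Comput.} C-19 (1970), 818--825.
\bibitem{murty} K. G. Murty. On the number of solutions to the complementarity problem and spanning properties of complementary cones. \emph{Linear Algebra Appl.} 5 (1972), 65--108.
\bibitem{ns} D. Q. Naiman and R. E. Stone. A homological characterization of $Q$-matrices. \emph{Math. Oper. Res.} 23 (1998), 463--478.
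\bibitem{nd} S. K. Neogy and A. K. Das. On almost type classes of matrices with $Q$-property. \emph{Linear Multilinear Algebra} 53 (2005), 243--257.
\bibitem{pgs} S. Pratihar, M. S. Gowda and K. C. Sivakumar. Linear complementarity properties of some classes of banded matrices. arXiv:2603.10322, 2026.
\bibitem{tseng} P. Tseng. Co-NP-completeness of some matrix classification problems. \emph{Math. Programming} 88 (2000), 183--192.
\bibitem{zuev} Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. \emph{Soviet Math. Dokl.} 39 (1989), 512--513.
\end{thebibliography}
\end{document}
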